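# How Many Neighbors Does Local Dimension Detection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many algorithms, including the sliver method of Cheng and Chiu, infer the dimension $m$ of a manifold from the shapes that $g$ random trial points form with their $f$ nearest neighbors in a Poisson sample. We bound what any algorithm that sees only these shapes can do when $m$ is large. Suppose that the spacing of the sample is $r$ times the reach, where $m^{-c}\le r\le 1/\ln m$ for a small constant $c$, and put $\kappa_0=\ln m/\ln(1/r)$. If $f$ is below a small multiple of $\kappa_0$, then $\exp(m^{\Omega(1/f)})$ trial points are needed. If $f$ lies between a large multiple of $\kappa_0$ and $m^{0.99}$, then $m^{\Theta(\kappa_0)}$ trial points are necessary and sufficient. One trial point suffices when $f$ is a large multiple of $m\ln m$. The lower bounds come from smoothly embedded spheres of dimensions $m$ and $m+2$ whose neighborhoods have almost the same distribution of shapes.

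## 1 Introduction.

A small piece of a smooth manifold is nearly flat, so a few nearby sample points should reveal its dimension. A common scheme therefore picks $g$ trial points, collects the $f$ nearest neighbors of each into a *work zone*, and examines the shapes of the zones. We study how small $f$, $g$ and the sampling density can be at the same time.

In machine learning, estimators of this kind use the distances to two neighbors [7], the distances to several neighbors [15], angles [6], or volumes of small simplices [11]. The survey [1] studies the effect of the neighborhood size experimentally. Explicit sufficient sample sizes are known for pair counting [10] and for local PCA [17]. The PCA guarantee uses neighborhoods whose radius is polynomially small, and whose cardinality is polynomially large, in the dimension.

In computational geometry, provable methods were given in [4, 5, 9]. Cheng and Chiu [3] test whether simplices with up to $m+2$ vertices in a work zone are slivers. For a Poisson sample $P$, they prove correctness once the intensity exceeds $2^{\Theta(m^5)}$, with $f$ and $g$ small powers of $|P|$. They name the choice of neighborhood size as a research issue, and their implementation uses far fewer neighbors and trial points than their analysis requires. This raises the question of how far the scheme can be pushed if the sliver test is replaced by the best possible test.

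We answer this question for large $m$. Let the spacing of the sample be $r$ times the reach. Fix $\eta\in(0,1/2]$, assume that $m^{-c_\eta}\le r\le1/\ln m$ for a small $c_\eta>0$, and put $\kappa_0=\ln m/\ln(1/r)$. Theorems 5.1 and 6.1 give the following, where $c$ and $C$ are absolute constants.

| Neighbors per trial point | Number of trial points |
|---|---|
| $f\le c\kappa_0$ | at least $\exp(m^{c/f})$ |
| $C\kappa_0\le f\le m^{1-\eta}$ | $m^{\Theta_\eta(\kappa_0)}$ |
| $f\ge Cm\ln m$ | one |

The theorems have two consequences for the density, counted as samples per $m$-ball whose radius is the reach.

First, let $f$ be a sufficiently large constant and allow fewer than $\exp(m^{c/f})$ trial points. Then the necessary and sufficient density is $m^{\Theta(m/f)}$.

Second, with polynomially many trial points, every $f\le m^{1-\eta}$ requires density $m^{\Omega(m)}$, whereas $f=O(m\ln m)$ works at density $2^{O(m)}$. So the density in [3] can be reduced to a single exponential. To do so with few trial points, the zones must be almost as large as the simplices used there.

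In comparison, Kim, Rinaldo and Wasserman [12] prove a lower bound on the error probability of arbitrary estimators, using low-dimensional manifolds that wind through a higher-dimensional region. Their bound decays superexponentially in the sample size and does not involve neighborhoods. We know of no earlier lower bound on $f$ that holds for all tests of shape. Our bounds do not cover algorithms that measure distances between different zones. They also do not exclude a number of trial points exponential in $m$, which the theorem in [3] allows.

Several ideas come from elsewhere. Matching the moments of two spectra is a standard source of hard instances [13, 16], and related batch-size thresholds are known for quantum states [22]. Our upper bound uses the cycle estimator of Kong and Valiant [13]. Our construction exploits the tendency of nearest neighbors in high dimensions to be atypical points, known as hubness [20]. The main work is to obtain exponentially accurate matching, and to realize it by nearest neighbors under the *uniform* measure on a manifold of large reach.

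## 2 Notation.

Manifolds are smooth, compact and without boundary. We write $\gamma(M)$ for the reach, $T_x$ for the tangent space at $x$, and $P_x$ for the orthogonal projection onto it. The volume of the unit $b$-ball is $\alpha(b)$. Norms of matrices and derivatives are operator norms, and $\varphi$ is the standard Gaussian measure.

We use the following facts about a $b$-manifold [2, 8, 10].

- (R1) The reach is at least $\gamma$ if and only if $\operatorname{dist}(y-x,T_x)\le|y-x|^2/(2\gamma)$ for all $x,y\in M$.
- (R2) In that case the second fundamental form has norm at most $1/\gamma$, and $\|P_x-P_y\|=O(|x-y|/\gamma)$.
- (R3) In that case, for an absolute constant $c_0>0$ and all $x\in M$ and $t\le c_0\gamma$, we have $\alpha(b)(t/2)^b\le\operatorname{vol}(M\cap B(x,t))\le\alpha(b)(2t)^b$.

Let $P$ be a Poisson sample of a $b$-manifold $M$ with constant intensity $\lambda$. It has *spacing at most $r$* if $\lambda\alpha(b)(r\gamma(M))^b\ge1$. The *shape* of the work zone of $p\in P$ is the Gram matrix of the vectors from $p$ to its $f$ nearest neighbors, ordered by length. It determines all distances, angles and volumes within the zone.

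An *$(f,g)$-algorithm* receives the shapes at $g$ trial points drawn independently and uniformly from $P$. It may be randomized, may know $m$ and $r$, and has unlimited computing time. It *succeeds at $(m,r)$* if it outputs $\dim M$ with probability at least $2/3$ whenever $m\le\dim M\le2m$ and the spacing is at most $r$.

## 3 Compressions.

This section shows that, as seen by a few random vectors, two coordinates of full size can be imitated by many small ones.

Fix $\eta\in(0,1/2]$. In Sections 3–5, $r\in(0,1]$, $L$ is real, $J$ and $f$ are positive integers, and $\varepsilon=r/L^5$. We assume that
$$L\ge\ln^2m,\qquad \varepsilon\ge m^{-\eta/100},\qquad \varepsilon^{-13J}\le m^{1/8},\qquad f\le m^{1-\eta}.\tag{3.1}$$
Asymptotic notation refers to $m\to\infty$, uniformly under (3.1). A quantity is *negligible* if it is $O(e^{-2L})$. Put
$$k=\lceil m^{1-\eta/2}\rceil,\qquad n=m+3k+2J+4,\qquad \delta=\begin{cases}0&\text{if } f\le J,\\ m^{1/8-\eta J/4}&\text{if } f>J.\end{cases}$$
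For $b\in\{m,m+2\}$, put $q=n-b$. It follows from (3.1) that $L\le m^{1/1000}$, $J\le\ln m$ and $q\le\varepsilon^{49}m$.

An $n\times n$ diagonal matrix $S$ has *type $b$* if its first $b$ entries equal $1$ and its other entries $s_1,\dots,s_q$ lie in $[0,\varepsilon^{12}]$. Its *compression* is the random matrix $\mathcal C(S)=(\theta_i^TS\theta_j)_{i,j\le f}$, where the $\theta_i$ are independent uniform unit vectors in $\mathbb R^n$.

Let $t_l=l\varepsilon^{12}/J$ for $0\le l\le J$. Let $c_l$ be the Lagrange coefficients for which $p(1)=\sum_lc_lp(t_l)$ for every polynomial $p$ of degree at most $J$. Then $\sum_l c_l=1$ and
$$\Lambda:=\sum_l|c_l|\le\sum_l\frac{(J/\varepsilon^{12})^J}{l!\,(J-l)!}\le(2e/\varepsilon^{12})^J\le m^{1/8}.$$

Consider finite signed measures on pairs $(W_1,W_0)$ of positive semidefinite $f\times f$ matrices. Such a measure is determined by its *transform*, the integral of $\exp(-\frac12\operatorname{tr}(\Theta_1W_1+\Theta_0W_0))$ as a function of positive semidefinite $\Theta_1,\Theta_0$. Write $d_t=\det(I+t\Theta_1+(1-t)\Theta_0)$.

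**LEMMA 3.1.** *The function $(d_1-\sum_lc_ld_{t_l})(d_0d_1)^{-k/2-1}$ is the transform of a signed measure of total variation norm at most $\delta$.*

*Proof.* Put $R_i=I-(I+\Theta_i)^{-1}$ and $R(t)=tR_0+(1-t)R_1$. Multiply the matrix defining $d_t$ by $(I+\Theta_1)^{-1}$ on the left and by $(I+\Theta_0)^{-1}$ on the right. This gives
$$\frac{d_t}{d_0d_1}=\det(I-R(t))=\sum_{j=0}^fe_j(-R(t)),$$
where $e_j$ is the sum of the principal $j\times j$ minors. The $j$th term has degree at most $j$ in $t$. So the terms with $j\le J$ cancel in $d_1-\sum_l c_ld_{t_l}$, which settles the case $f\le J$.

For the other terms, let $Y_0,Y_1$ be independent standard Gaussian $k\times f$ matrices, and let $\xi=\sqrt t\,Y_0+\sqrt{1-t}\,Y_1$ with $t\in[0,1]$. For a polynomial $p(\xi)$, let ${:}p{:}$ be obtained by replacing each power of an entry with the monic Hermite polynomial of that degree. Define
$$H_j=\frac1{j!\binom kj}\sum_{A,T}{:}\det(\xi_{A,T})^2{:},$$
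where $A$ and $T$ range over the sets of $j$ rows and of $j$ columns.

Suppose that the rows of $\xi$ are instead independent $N(0,I+G)$ vectors. If $G$ is positive semidefinite, the mean of ${:}p{:}$ equals the mean of $p$ for $N(0,G)$ rows. Each summand then has mean $j!\det G_{T,T}$, so $H_j$ has mean $e_j(G)$. Both sides are polynomials in $G$, so this holds whenever $I+G$ is positive semidefinite.

Now weight the law of $(Y_1,Y_0)$ by $\exp(-\frac12\sum_i\operatorname{tr}\Theta_iY_i^TY_i)$. The total weight is $(d_0d_1)^{-k/2}$, and after normalization the rows of $\xi$ are $N(0,I-R(t))$. Hence the image of $H_j\,d\varphi$ under $(Y_1,Y_0)\mapsto(Y_1^TY_1,Y_0^TY_0)$ has transform $e_j(-R(t))(d_0d_1)^{-k/2}$.

The polynomials $\det(\xi_{A,T})^2$ share no monomials, so the summands of $H_j$ are orthogonal in $L^2(\varphi)$. The squared norm of ${:}p{:}$ is the mean of $|p|^2$ at a standard complex Gaussian point. For a complex Gaussian $j\times j$ matrix, Gram–Schmidt gives $E|\det|^4=\prod_{i\le j}i(i+1)=j!\,(j+1)!$. Therefore
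$$EH_j^2=(j+1)\binom fj\Big/\binom kj\le(j+1)m^{-\eta j/2}.$$
The required norm is at most $(1+\Lambda)\sum_{j>J}\sqrt{j+1}\,m^{-\eta j/4}\le\delta$. $\square$

**LEMMA 3.2.** *There are random matrices $S_m$ and $S_{m+2}$, of types $m$ and $m+2$, whose compressions are within total variation distance $\delta+O(e^{-2L})$.*

*Proof.* Let $X$ be a standard Gaussian $n\times f$ matrix. Normalizing its columns shows that $\mathcal C(S)$ is a fixed function of the pair $(X^TSX,\,X^T(I-S)X)$. The law of this pair has transform $\prod_id_{S_{ii}}^{-1/2}$.

Let $\mathcal W(b,\nu)$ be this law when $S$ has $b$ ones, $k+2$ zeros, and $2\nu_l+2$ further entries equal to $t_l$ for each $l$. If $\nu\ge0$ and $\sum_l\nu_l=k$, the matrices for $(m,\nu)$ and $(m+2,\nu-\mathbf e_l)$ all have size $n$. The transform of
$$\mathcal W(m,\nu)-\sum_lc_l\,\mathcal W(m+2,\nu-\mathbf e_l)$$
is the function in Lemma 3.1 times $d_1^{-(m-k)/2}\prod_ld_{t_l}^{-\nu_l-1}$. The second factor is the transform of a probability measure, so the difference has norm at most $\delta$.

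Let $\nu$ record the outcome of throwing $k$ balls uniformly into $J+1$ bins. This defines $S_m$. After averaging, $\mathcal W(m+2,\nu')$ has weight $\omega(\nu')=\sum_lc_l\Pr(\nu=\nu'+\mathbf e_l)$, and these weights sum to $1$.

Put $\bar\nu=k/(J+1)$. For $\nu'\ge0$, the weight $\omega(\nu')$ is a positive multiple of $\sum_lc_l\bar\nu/(\nu'_l+1)$. If $|\nu'_l+1-\bar\nu|\le\bar\nu/(2\Lambda)$ for all $l$, each ratio $\bar\nu/(\nu'_l+1)$ is within $1/\Lambda$ of $1$, so $\omega(\nu')\ge0$. By the Chernoff bound, the negative weights total at most
$$2\Lambda(J+1)e^{-\Omega(\bar\nu/\Lambda^2)}=e^{-\Omega(m^{1/3})}$$
in absolute value. Discard them and renormalize to define $S_{m+2}$. $\square$

## 4 Basic construction.

Fix $b\in\{m,m+2\}$. Our manifold is mostly the graph of a random function on $\mathbb R^b$. We arrange that the vector from a trial point to a neighbor has the form
$$\Big(S^{1/2}Z,\ \ \sqrt{N+Z^T(I-S)Z},\ \ \varepsilon(U-U_0)\Big),\tag{4.1}$$
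where $Z\in\mathbb R^n$ has a rotation-invariant law. Each block has a purpose.

- The first block consists of the $b$ true coordinates and $q$ small imitations.
- The second block makes the length of (4.1) independent of $S$. As a result, the selection of nearest neighbors reveals nothing about $S$.
- The third block is a marker. Trial points have $|U_0|^2\approx m$, while their neighbors have $|U|^2\approx(1-\varepsilon^2)m$. This lets us switch the imitations and the second block off at trial points and on at neighbors.

Fix $S$ of type $b$. Let $Q=m+q+1$, and write $\zeta=(U,z)\in\mathbb R^Q$ with $U\in\mathbb R^m$ and $z=(z_0,z')\in\mathbb R\times\mathbb R^q$. Put
$$w_0=\varepsilon^5\sqrt m,\qquad a=\varepsilon^{11}\sqrt m,\qquad \beta=\varepsilon^{18}\sqrt m,\qquad z_*=(a,0),$$
$$N(\varrho)=w_0^2-2a(\varrho-a),\qquad y_i(z)=\sqrt{s_i/(1-s_i)}\;z_i\quad(1\le i\le q).$$

The sample is uniform on the graph, so we must account for its volume element. Let $\Gamma$ be a $Q\times b$ matrix with independent $N(0,200L/m)$ entries. For a linear map $B$ on $\mathbb R^Q$, define
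$$V(B)=E\Big[\sqrt{\det(I+\Gamma^TB^TB\Gamma)}\;\mathbf 1\{\|\Gamma\|\le L^2\}\Big].$$
Let $V_*$ be its value for $B\zeta=\varepsilon U$. Then $1/2\le V_*\le e^{o(m)}$. If $B$ consists of this map and $q+1$ further rows, and $\|B\|\le L^{-2}$, then each further row multiplies the determinant by a factor in $[1,2]$. Thus
$$V_*\le V(B)\le2^{q+1}V_*.\tag{4.2}$$
For $v\in\mathbb R^{q+1}$, let $V_v$ be the value for $B\zeta=(\varepsilon U,\,v\cdot z,\,y(z))$.

The next lemma finds coordinates in which the weighted Gaussian measure is almost exactly flat in $z'$.

**LEMMA 4.1.** *There is a smooth function $\varrho$ on the ball $|z-z_*|<3\beta$ such that the following hold with $w=\sqrt{N(\varrho)+|z'|^2}$.*

- *(i) $\varrho=z_0+o(\beta)$ and $\partial_0\varrho=1+o(1)$.*
- *(ii) $V_{\nabla w}\,e^{-|z|^2/2}=(1+O(e^{-5L}))\,V_*\,e^{-\varrho^2/2}\,\partial_0\varrho\,\prod_i(1-s_i)^{-1/2}$.*
- *(iii) The function $\Delta=|z'|^2-2a(\varrho-z_0)$ satisfies $\|\nabla^i\Delta\|=O(\varepsilon^7\beta^{2-i})$ for $i=0,1,2$ on $|z-z_*|\le2\beta$.*

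*Proof.* By the matrix determinant lemma, $V_v/V_0$ is an average of terms $\sqrt{1+v^TGv}$ with $\|G\|\le L^4$. So $\ln(V_v/V_0)$ extends holomorphically to complex $|v|\le\varepsilon$, where it and its gradient are $o(1)$.

We seek $\varrho=\sqrt{z\cdot z+E(z)}$. Exact equality in (ii) says that $E=\mathcal TE$, where
$$\mathcal TE=E_0+2\ln\partial_0\varrho-2\ln\frac{V_{\nabla w}}{V_0},\qquad E_0=-2\ln\frac{V_0}{V_*}-\sum_i\ln(1-s_i).$$
By (4.2), $|E_0|=O(q)=o(\varepsilon^7\beta^2)$. We use the standard device of iterating on shrinking complex balls. Let $\mathbb B_t\subset\mathbb C^{q+1}$ be the ball of radius $t\in[3\beta,4\beta]$ about $z_*$, and extend $|z'|^2$ as $z'\cdot z'$.

Suppose that $E$ is holomorphic and $|E-E_0|\le1$ on $\mathbb B_t$. Cauchy's estimate gives $|\nabla E|\le1$ on $\mathbb B_{t-1}$. On that ball,
$$\varrho=z_0+O(\beta^2/a),\qquad\nabla\varrho=\frac{z+\nabla E/2}{\varrho},\qquad w=(1+o(1))w_0,\qquad\nabla w=\frac{(0,z')-a\nabla\varrho}{w}=O(\varepsilon^6).$$
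Hence $\partial_0\varrho=1+o(1)$, and $\mathcal TE$ is holomorphic with $|\mathcal TE-E_0|\le1$ on $\mathbb B_{t-1}$.

The same formulas show that $\mathcal TE(z)$, as a function of the values $E(z)$ and $\nabla E(z)$, has derivative $O(1/a)$. Another use of Cauchy's estimate gives
$$\sup_{\mathbb B_{t-1}}|\mathcal TE-\mathcal TE'|\le O(1/a)\,\sup_{\mathbb B_t}|E-E'|.$$
Start from the constant $E_0$ and iterate $\lceil L\rceil$ times. Since $L+2\le\beta$, we obtain $E$ on $\mathbb B_{3\beta}$ with $|E-\mathcal TE|\le O(1/a)^{L}\le e^{-5L}$. It is real at real points. This proves (i) and (ii).

Finally, $\varrho-z_0=(z'\cdot z'+E)/(\varrho+z_0)$ and $\varrho+z_0=2a+O(\beta)$. So $\Delta=O(\beta^3/a+|E|)=O(\varepsilon^7\beta^2)$ on $\mathbb B_{3\beta}$. Cauchy's estimates along complex lines give (iii). $\square$

We now extend $w$ and add the switch. Choose smooth radial cutoffs with values in $[0,1]$ as follows.

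- $\chi_1(z)$ equals $1$ for $|z-z_*|\le\beta$ and $0$ for $|z-z_*|\ge2\beta$, with $\|\nabla^i\chi_1\|=O(\beta^{-i})$ for $i=1,2$.
- $\chi(U)$ equals $1$ for $|U|^2\le(1-\varepsilon^2/2)m$ and $0$ for $|U|^2\ge(1-\varepsilon^2/4)m$, with $\|\nabla^i\chi\|=O((\varepsilon^2\sqrt m)^{-i})$ for $i=1,2$.

On the ball $|\zeta|\le L\sqrt m$, define
$$\hat w=\sqrt{w_0^2-2a(z_0-a)+\chi_1\Delta},\qquad \Phi_S(\zeta)=\big(\varepsilon U,\ \chi(U)\hat w(z),\ \chi(U)y(z)\big).$$
The radicand is $(1+o(1))w_0^2$, because $aL\sqrt m=o(w_0^2)$. Also, $\hat w=w$ for $|z-z_*|\le\beta$.

Let $F:\mathbb R^b\to\mathbb R^Q$ have independent centered Gaussian coordinates with covariance $\exp(-100L|x-x'|^2/m)$. At each point, $F$ has law $\varphi$ and $\nabla F$ is an independent copy of $\Gamma$. Call $F$ *tame* on a set if
$$|F|\le L\sqrt m,\qquad\|\nabla F\|\le L^2,\qquad\|\nabla^2F\|\le L^2/\sqrt m$$
throughout that set.

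BUILD($b,R$)

1. Take a smooth convex hypersurface of revolution $M_0\subset\mathbb R^{b+1}$ with reach at least $6\sqrt m/r$. It consists of two parallel flat faces over a ball of radius $R$ in $\mathbb R^b$, joined by a rim whose profile does not depend on $R$.
2. Lay a grid of cubes of side $e^{3L}$ on $\mathbb R^b$. The cubes contained in that ball are the *cells*.
3. Independently for each cell, draw $S$ from the law of $S_b$, and draw $F$ conditioned to be tame on the cell.
4. On the cell, put $h=\psi\cdot(\Phi_S\circ F)$. Here $\psi$ is a product of one-dimensional cutoffs. It vanishes near the cell boundary, equals $1$ at distance at least $m^3$ from it, and satisfies $\|\nabla^i\psi\|=O(m^{-5i/2})$ for $i=1,2$. Put $h=0$ outside the cells.
5. Return $M=\{(x,x_{b+1},h(x)):(x,x_{b+1})\in M_0\}$.

The result is diffeomorphic to the $b$-sphere, and it lies in dimension $m+n+2\le3m$. We will let $R\to\infty$ with everything else fixed.

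## 5 Analysis.

We first check the reach. We then describe an ideal point process that does not depend on $b$, and show that the work zones follow it.

### 5.1 Reach.

**LEMMA 5.1.** *The field $F$ is tame on a cell with probability at least $1-e^{-m}$. Every output of* BUILD *has reach at least $2\sqrt m/r$.*

*Proof.* Rescale $x$ so that the covariance becomes $e^{-|x-x'|^2/2}$. For $i\le2$, consider the process $\langle u,\nabla^iF(x)[v,\dots,v]\rangle$, indexed by $x$ in the cell and unit vectors $u,v$. Its variance is $O(1)$, and its canonical metric is at most a constant times the Euclidean metric on the indices. Its covering number at scale $t\le1$ is $(e^{L}/t)^{O(m)}$. Dudley's bound and Gaussian concentration [21] bound the three suprema by $O(\sqrt{mL})$ with probability $1-e^{-m}$. Undoing the scaling multiplies the $i$th bound by $O(\sqrt{L/m})^i$. This proves tameness.

On $|\zeta|\le L\sqrt m$, the map $(\hat w,y)$ has norm $O(\varepsilon^5\sqrt m)$ and derivative $O(\varepsilon^6)$. By Lemma 4.1(iii), its second derivative is $O(\varepsilon^7/w_0+a^2/w_0^3)=O(\varepsilon^2/\sqrt m)$. The product rule gives $\|\nabla\Phi_S\|=O(\varepsilon)$ and $\|\nabla^2\Phi_S\|=O(\varepsilon/\sqrt m)$. Hence $\|\nabla h\|\le1$ and
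$$\|\nabla^2h\|=O(\varepsilon L^4/\sqrt m)\le r/(6\sqrt m).$$

Regard $h$ as a function on $\mathbb R^{b+1}$. Take $p,p'\in M_0$ and put $e=r|p'-p|^2/(12\sqrt m)$. By (R1), $p'-p$ is within $e$ of a vector $\tau$ tangent to $M_0$ at $p$. By Taylor's theorem, $(p'-p,\,h(p')-h(p))$ is within $3e$ of the tangent vector $(\tau,\nabla h(p)\tau)$. Applying (R1) to $M$ finishes the proof. $\square$

### 5.2 An ideal process.

Call $U_0\in\mathbb R^m$ *typical* if $\big||U_0|^2-m\big|\le m^{2/3}$. Then $\chi(U_0)=0$. On triples $(Z,\varrho,U)\in\mathbb R^n\times[a-2\beta,a+2\beta]\times\mathbb R^m$, define
$$\mu_*=\lambda_*e^{-\varrho^2/2}\,dZ\,d\varrho\,\varphi(dU),\qquad D=|Z|^2+N(\varrho)+\varepsilon^2|U-U_0|^2.$$
Let $H=\int e^{-D/2}d\mu_*$, and call $e^{-D/2}\mu_*/H$ the *tilted law*. Note that $\varrho^2+N(\varrho)=(\varrho-a)^2+w_0^2+a^2$. So under the tilted law the three components are independent: $Z$ is standard Gaussian, $\varrho$ is a truncated $N(a,1)$ variable, and $U$ is $N\big(\frac{\varepsilon^2U_0}{1+\varepsilon^2},\frac{I}{1+\varepsilon^2}\big)$.

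Let $D_0=m+o(m)$ be the tilted mean of $D$ when $|U_0|^2=m$. Choose $\lambda_*$ so that $H=e^{-D_0/2}$ in that case. None of these objects depends on $b$ or $S$. We sample $M$ with intensity
$$\lambda=\lambda_*(2\pi)^{(q+1)/2}/V_*.$$

**LEMMA 5.2.** *We have $\lambda\alpha(b)m^{b/2}=e^{o(m)}$. In particular, the sample has spacing at most $r$.*

*Proof.* Put $A=\int e^{-\varepsilon^2|U-U_0|^2/2}\varphi(dU)=(1+\varepsilon^2)^{-m/2}\exp\big(-\frac{\varepsilon^2|U_0|^2}{2+2\varepsilon^2}\big)$. Integration gives
$$H=(1-o(1))\,\lambda V_*(2\pi)^{b/2}A\,e^{-(w_0^2+a^2)/2}.\tag{5.1}$$
Taking $|U_0|^2=m$ yields $\lambda=(2\pi e)^{-m/2}e^{o(m)}$, and Stirling's formula gives the first claim. By Lemma 5.1, $\lambda\alpha(b)(r\gamma(M))^b\ge2^be^{o(m)}\ge1$. $\square$

Suppose for the moment that the values and gradients of $F$ at distinct points were independent. The pairs $(x,F(x))$ at the sample points would then have intensity
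$$\mu=\lambda V(\nabla\Phi_S(\zeta))\,dx\,\varphi(d\zeta),\qquad|\zeta|\le L\sqrt m.$$
For such a pair, let $D=|x|^2+|\Phi_S(\zeta)-(\varepsilon U_0,0,0)|^2$. This is the squared distance to a trial point at $x=0$ with typical marker $U_0$.

The *core* is the set where $|x|>\sqrt m/2$, $|U|^2<(1-\varepsilon^2/2)m$ and $|z-z_*|<\beta$. We identify it with a set of triples through
$$Z=\big(x,\ (z_i/\sqrt{1-s_i})_{1\le i\le q}\big),\qquad\varrho=\varrho(z).$$
This map is injective by Lemma 4.1(i). On the core, $(x,y)=S^{1/2}Z$ and $w^2=N(\varrho)+Z^T(I-S)Z$. So the vector from the trial point is (4.1), and the two definitions of $D$ agree.

Define $D_*$ by $\mu_*\{D\le D_*\}=m$. In either space, call $\{D\le D_*\}$ the *window*.

**LEMMA 5.3.** *Let $U_0$ be typical. Then $D_*\le2m$. On the core, $\mu=(1+O(e^{-5L}))\mu_*$. The part of the window outside the core has measure $e^{-\Omega(\beta^2)}$ under both $\mu$ and $\mu_*$.*

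*Proof.* The claim on the core is Lemma 4.1(ii) after a change of variables.

Under the tilted law, $D$ has variance $O(m)$ and mean within $m^{2/3}$ of $D_0$. Also, $|\ln H+D_0/2|\le m^{2/3}$. By Chebyshev's inequality, the set $|D-D_0|\le2m^{2/3}$ has $\mu_*$-measure at least $e^{-3m^{2/3}}$. Dilating $Z$ by $1+m^{-1/4}$ multiplies this measure by at least $e^{m^{3/4}/2}$ and increases $D$ by at most $4m^{3/4}$. Hence $D_*\le D_0+5m^{3/4}\le 2m$.

Consequently, the measure of any subset of the window is at most $e^{3m^{3/4}}/H$ times the integral of $e^{-D/2}$ over it. Since $\beta^2\ge m^{0.82}$, it suffices to bound this integral outside the core by $He^{-\Omega(\beta^2)}$.

Consider $\mu_*$. By Lemma 4.1(i), the image of $|z-z_*|<\beta$ contains all points where $|\varrho-a|$ and the norm of the last $q$ coordinates of $Z$ are at most $\beta/2$. Since $q=o(\beta^2)$, this condition fails with tilted probability $e^{-\Omega(\beta^2)}$. The conditions on $x$ and $U$ fail with tilted probabilities $e^{-\Omega(m)}$ and $e^{-\Omega(\varepsilon^4m)}$.

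Consider $\mu$, and use (4.2) and (5.1). Where the condition on $U$ fails, drop the terms of $D$ that involve $\hat w$ and $y$. This bounds the integral there by
$$O(H)\,2^{q}e^{(w_0^2+a^2)/2}e^{-\Omega(\varepsilon^4m)}=He^{-\Omega(\varepsilon^4m)}.$$
Where the condition on $U$ holds, $\chi=1$ and
$$\hat w^2+|y|^2+|z|^2\ge w_0^2+a^2+|z-z_*|^2-O(\varepsilon^7\beta^2).$$
So the part with $|z-z_*|\ge\beta$ or $|x|\le\sqrt m/2$ contributes at most $O(H)\,2^qe^{O(\varepsilon^7\beta^2)}e^{-\Omega(\beta^2)}=He^{-\Omega(\beta^2)}$. $\square$

### 5.3 Work zones.

Define an *ideal zone* as follows. Draw $S$ from the law of $S_b$, draw $U_0$ from $\varphi$, and draw a Poisson process with intensity $\mu_*$, all independently. Take the $f$ points with the smallest values of $D$, and form the Gram matrix of their vectors (4.1).

**LEMMA 5.4.** *Fix $g$. For all sufficiently large $R$, the $g$ shapes obtained from a sample of* BUILD$(b,R)$ *are within total variation distance $O(ge^{-2L})$ of $g$ independent ideal zones.*

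*Proof.* We use standard properties of Poisson processes [14].

*Reduction to one cell.* The cells, together with the sample points above them, are independent and identically distributed. As $R\to\infty$, they hold all but a vanishing fraction of $P$, and the trial points fall in distinct cells with probability tending to one. By the law of large numbers and Scheffé's lemma, these cells and trial points converge in total variation to $g$ independent copies of one law. In that law, a cell is biased by its number of points and one of its points is chosen uniformly.

By Mecke's formula, this law can be described as follows. The triple $(S,F,x_0)$, with $x_0$ uniform in the cell, is weighted by the volume element of the graph at $x_0$. The other sample points form a Poisson process on the graph.

Let $\mathrm{Jac}(x)$ be the volume element of the graph of $\Phi_S\circ F$. Set it to zero unless $|F(x)|\le L\sqrt m$ and $\|\nabla F(x)\|\le L^2$. It is then defined for every $F$ and is at most $e^{o(m)}$. By Lemma 5.1, we may drop the conditioning on tameness at negligible cost.

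By (4.2), the region $\chi\ne0$ contributes at most $2^{q+1}e^{-\Omega(\varepsilon^4m)}V_*$ to $E\,\mathrm{Jac}$. So for every $S$, $E\,\mathrm{Jac}$ equals $V_*$ up to a negligible relative error. The cutoff $\psi$ increases the volume element by at most a constant factor, since $|\Phi_S|\,|\nabla\psi|=O(m^{-2})$. The points within $2m^3$ of the cell boundary form a fraction $O(m^4e^{-3L})$ of the cell.

Up to a negligible error, therefore, $x_0$ is at distance more than $2m^3$ from the boundary, $S$ has its original law, and the marker $U_0$ at $x_0$ is an independent typical Gaussian vector. Translate $x_0$ to $0$, and condition on $S$, $F(0)$ and $\nabla F(0)$. The window has radius at most $\sqrt{2m}$. It meets only this face of this cell, in a region where $\psi=1$.

*Removing the dependence.* By Lemma 5.2, every ball of radius $\sqrt m/2$ in $\mathbb R^b$ has $\lambda\,\mathrm{Jac}$-measure $e^{-\Omega(m)}$. So we may discard the part $|x|\le\sqrt m/2$ of the window, and we restrict all measures to the rest. Given $F$, the sample is a Poisson process whose intensity $\mu_F$ is the image of $\lambda\,\mathrm{Jac}(x)\,dx$ under $x\mapsto(x,F(x))$.

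Call points *separated* if their $x$-coordinates are more than $\sqrt m/2$ apart. Take $i\le2m$ separated points together with $0$. The values and normalized first derivatives of $F$ at these points form $m^{O(1)}$ standard Gaussian variables with pairwise correlations $O(Le^{-25L})$. Where all the factors $\mathrm{Jac}$ are nonzero, these variables are bounded by $m^{O(1)}$. Their joint density is therefore $1+O(e^{-10L})$ times the product density. Integrating out the derivatives gives
$$E\,\mu_F^{\otimes i}=(1+O(e^{-10L}))\,\mu^{\otimes i}\quad\text{on separated $i$-tuples.}\tag{5.2}$$

Let $T_F$ and $T$ be the total masses of $\mu_F$ and $\mu$. By Lemma 5.3, $T=m+o(1)$. Pairs that are not separated have $\mu_F^{\otimes2}$-measure at most $e^{-\Omega(m)}T_F$. So (5.2) with $i=1,2$ gives $E(T_F-T)^2=O(m^2e^{-10L})$. Outside an event of negligible probability, $|T_F-T|\le e^{-3L}$ and the process consists of at most $2m$ separated points.

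Given $F$, the law of an $i$-point outcome is $e^{-T_F}\mu_F^{\otimes i}/i!$. By (5.2), its average outside the exceptional event is at most $(1+O(e^{-3L}))e^{-T}\mu^{\otimes i}/i!$. Hence the process is within negligible distance of a Poisson process with intensity $\mu$.

*Conclusion.* By Lemma 5.3, the Poisson processes with intensities $\mu$ and $\mu_*$ can be coupled so that, except with negligible probability, they agree in the window and have no points there outside the core. The window contains at least $f$ points with probability $1-e^{-\Omega(m)}$. In that case the work zone equals the ideal zone. $\square$

### 5.4 Lower bounds.

**LEMMA 5.5.** *Under (3.1), every $(f,g)$-algorithm that succeeds at $(m,r)$ satisfies $g(e^{-L}+\delta)\ge1/3$.*

*Proof.* In an ideal zone, write $Z_i=|Z_i|\theta_i$. Both $\mu_*$ and $D$ are invariant under rotations of $Z$. So the $\theta_i$ are independent uniform unit vectors, independent of $U_0$ and of the triples $(|Z_i|,\varrho_i,U_i)$. The joint law of $U_0$ and these triples does not depend on $b$ or $S$. The entries of the shape are
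$$|Z_i||Z_j|\,\theta_i^TS\theta_j+w_iw_j+\varepsilon^2\langle U_i-U_0,\,U_j-U_0\rangle,\qquad w_i^2=N(\varrho_i)+|Z_i|^2(1-\theta_i^TS\theta_i).$$
Thus the ideal zone arises from $\mathcal C(S_b)$ by the same randomized map for $b=m$ and $b=m+2$.

By Lemmas 3.2 and 5.4, the inputs to the algorithm in the two cases are within distance $g(e^{-L}+\delta)$. By Lemma 5.2, every instance has spacing at most $r$. So a successful algorithm outputs $m$ with probability at least $2/3$ in the first case and at most $1/3$ in the second. $\square$

**THEOREM 5.1.** *Let $c=1/5000$, let $\eta\in(0,1/2]$, and let $m$ be sufficiently large in terms of $\eta$. For $r\in(0,1]$, put*
$$\kappa=\frac{\ln m}{\ln(r^{-1}\ln m)}.$$
*Suppose that an $(f,g)$-algorithm succeeds at $(m,r)$, even just on submanifolds of $\mathbb R^{3m}$ diffeomorphic to the sphere of dimension $m$ or $m+2$.*

- *(i) If $f\le c\kappa$, then $g\ge\exp(m^{c/f})$.*
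- *(ii) If $f\le m^{1-\eta}$, then $g\ge m^{c\eta\kappa-1}$.*

*Proof.* For (i), use (3.1) with $\eta=1/2$, $J=f$ and $L=m^{1/(2000f)}$. The hypothesis says that $\ln(r^{-1}\ln m)\le(c/f)\ln m$. This gives $L\ge\ln^2m$ and $\ln(1/\varepsilon)\le(\ln m)/(200f)$, so (3.1) holds. Since $\delta=0$, Lemma 5.5 gives $g\ge e^L/3\ge\exp(m^{c/f})$.

For (ii), we may assume that $\kappa\ge5000/\eta$, as otherwise the claim is trivial. Take $L=\ln^2m$ and $J=\lfloor\kappa/1040\rfloor$. Then $\ln(1/\varepsilon)\le10(\ln m)/\kappa$, so (3.1) holds. Both $\delta$ and $e^{-L}$ are at most $m^{1/4-\eta\kappa/4160}$, and Lemma 5.5 gives the claim. $\square$

**Remark 1.** Many estimators average a statistic of the shape over all of $P$. Suppose that the statistic takes values in $[0,1]$. The proofs of Lemmas 5.4 and 5.5, with the law of large numbers over the cells, show that its averages on our two manifolds differ by at most $e^{-L}+\delta$, with probability tending to one as $R\to\infty$. In the setting of (i), such a test therefore has margin at most $\exp(-m^{c/f})$, even when every point is a trial point.

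## 6 Matching algorithms.

The upper bounds rest on a description of the local covariance whose error does not grow with the dimension.

### 6.1 Local covariance.

**LEMMA 6.1.** *Let $M$ be a $b$-manifold through the origin with reach at least $1/\rho$, where $\rho$ is sufficiently small and $b$ is sufficiently large. Let $\Sigma$ be the covariance matrix of a uniform point of $M\cap B(0,1)$. Then $\|b\Sigma-P_0\|=O(\rho+b^{-1/2})$.*

*Proof.* On $M\cap B(0,1)$, let $Y(x)=P_xx$ be the gradient of $|x|^2/2$. By (R1) and (R2), $|Y-x|\le\rho|x|^2/2$ and $\operatorname{div}Y=b(1+O(\rho))$. The origin is the only critical point, so the boundary $K$ of $M\cap B(0,1)$ is diffeomorphic to a sphere.

Every point other than the origin is reached from a unique $x\in K$ by flowing along $-Y$ for some time $\tau$. For a uniform point, $(x,\tau)$ has density proportional to $|Y(x)|\exp(-\int_0^\tau\operatorname{div}Y)$. So $x$ has density $1+O(\rho)$ relative to the uniform law on $K$, and $E\tau^2=O(b^{-2})$. The flow moves $x$ by at most $\tau$. Let $u(x)=\langle e,x\rangle$ for a unit vector $e$. The standard deviation of $u$ on $M\cap B(0,1)$ is thus $1+O(\rho)$ times that on $K$, up to an additive $O(1/b)$. It suffices to prove that
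$$b\operatorname{Var}_Ku=|P_0e|^2+O(\rho+1/b).\tag{6.1}$$

For a unit vector $v$ tangent to $K$, the second fundamental form of $K$ in the ambient space is
$$\mathrm{II}_M(v,v)-\big(1+\langle\mathrm{II}_M(v,v),x\rangle\big)Y/|Y|^2=-x+O(\rho).$$
By the Gauss equation, $K$ has Ricci curvature $(b-2)(1+O(\rho))$. Also, $\nabla_K^2u=-uI+O(\rho)$ in operator norm. The Laplacian $\Delta_Ku$ has mean zero, so $Eu=O(\rho)$.

Let $\mathcal E=E|\nabla_Ku|^2\le1$. The Lichnerowicz bound says that the first positive eigenvalue of the Laplacian is at least the minimum Ricci curvature [19]. It gives
$$b\operatorname{Var}_Ku\le\mathcal E+O(\rho+1/b).$$
In particular, $Eu^2=O(\rho+1/b)$. By (R2), $|\nabla_Ku|^2=|P_0e|^2-u^2+O(\rho)$. So $\mathcal E=|P_0e|^2+O(\rho+1/b)$.

For the other direction, Bochner's formula [19] gives
$$E(\Delta_Ku)^2=E\|\nabla^2_Ku\|_{\rm HS}^2+E\operatorname{Ric}(\nabla_Ku,\nabla_Ku)\le b\big(\mathcal E+O(\rho+1/b)\big).$$
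Integration by parts and Cauchy–Schwarz give $\mathcal E^2\le\operatorname{Var}_Ku\cdot E(\Delta_Ku)^2$. Hence $b\operatorname{Var}_Ku\ge\mathcal E-O(\rho+1/b)$, which proves (6.1). $\square$

### 6.2 Guarantees.

**THEOREM 6.1.** *There is an absolute constant $r_0>0$ such that the following hold for all $r\le r_0$ and all sufficiently large $m$. Put $\kappa'=1+\ln m/\ln(1/r)$.*

- *(i) Some $(f,g)$-algorithm with $f=O(\kappa')$ and $g=m^{O(\kappa')}$ succeeds at $(m,r)$.*
- *(ii) Some $(f,1)$-algorithm with $f=O(m\ln m)$ succeeds at $(m,r)$.*

*Proof.* Let $b=\dim M$ and $\gamma=\gamma(M)$. By (R3), a ball of radius $4r\gamma$ centered on $M$ contains at least $2^b$ samples in expectation. Two uniform points lie within $8r\gamma$ of each other with probability at most $(32r/c_0)^b\le2^{-m}$. In both parts, $f,g\le e^{O(\ln^2m)}$. So with probability $1-o(1)$, the balls about the trial points that pass through their $f$th neighbors are disjoint and have radii at most $4r\gamma$.

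Condition on these balls. The $f-1$ inner neighbors in each ball, taken in random order, are independent and uniform on its intersection with $M$. Rescale each ball to radius $1$ and call these points $x_1,x_2,\dots$. Put $y_i=(x_{2i-1}-x_{2i})/\sqrt2$. These vectors are independent and centered, satisfy $|y_i|^2\le2$, and have the covariance $\Sigma$ of the zone. Their inner products can be computed from the shape.

By Lemma 6.1, $b\Sigma$ has $b$ eigenvalues within $\vartheta=O(r+m^{-1/2})$ of $1$, and its other eigenvalues are at most $\vartheta$. We may take $\vartheta\ge m^{-1/2}$. Also, $\operatorname{tr}\Sigma\le1$.

For (i), let $\ell\ge2$ be an integer, and consider the classical polynomial
$$\Pi(t)=t^\ell\sum_{i<\ell}\binom{\ell-1+i}{i}(1-t)^i=\sum_{j=\ell}^{2\ell-1}\pi_jt^j.$$
It satisfies $\Pi(t)+\Pi(1-t)=1$ and $\sum_j|\pi_j|\le8^\ell$. So $|\Pi(t)|\le(8|t|)^\ell$ for $|t|\le1$.

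Take $f=4\ell$ and $g=m^{9\ell}$. For $2\le j<2\ell$, the cyclic product $\langle y_1,y_2\rangle\langle y_2,y_3\rangle\cdots\langle y_j,y_1\rangle$ has mean $\operatorname{tr}\Sigma^j$ and absolute value at most $2^j$. Let $\hat\tau_j$ be its average over the zones. By Hoeffding's inequality, with probability $1-o(1)$, every $\hat\tau_j$ is within $m^{-4\ell}$ of the average of $\operatorname{tr}\Sigma^j$. In that case $\hat b=1/\hat\tau_2$ equals $b(1+O(\vartheta))$.

The algorithm outputs the integer nearest to $\sum_j\pi_j\hat b^j\hat\tau_j$. This sum differs from the average of $\operatorname{tr}\Pi(\hat b\Sigma)$ by at most $8^\ell(3m)^{2\ell}m^{-4\ell}=o(1)$. Each matrix $\hat b\Sigma$ has $b$ eigenvalues equal to $1+O(\vartheta)$. Its other eigenvalues are $O(\vartheta)$ and sum to at most $2b$. Therefore
$$|\operatorname{tr}\Pi(\hat b\Sigma)-b|\le O(m)\,(C\vartheta)^{\ell-1}$$
for an absolute constant $C$. For small $r_0$ and large $m$, we have $C\vartheta\le\max(r^{1/2},m^{-1/4})$. So some $\ell=O(\kappa')$ makes the right side less than $1/4$, and the output is $b$.

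For (ii), we use Oliveira's form of Rudelson's inequality [18]. Take $s$ independent copies of a vector whose norm is at most $B$ and whose second-moment matrix has norm at most $1$. Their empirical second-moment matrix has error at least $t$ in operator norm with probability at most $(2s)^2\exp(-st^2/(16B^2+8B^2t))$.

Apply this to the vectors $\sqrt{b/2}\,y_i$, with $B^2=2m$ and $s=O(m\ln m)$. With probability $1-o(1)$, it estimates $b\Sigma$ within $1/10$. The number of empirical eigenvalues that exceed half of the largest one is then $b$. $\square$

**Remark 2.** For $1/m\le r\le1/\ln m$, both $\kappa$ and $\kappa'$ are within a factor two of $\ln m/\ln(1/r)$. This gives the table in Section 1. For constant $r$, the two theorems leave a gap of order $\ln\ln m$ in the threshold for $f$ and in the exponent of $g$. The results are asymptotic in $m$, and the hard manifolds have very large volume, so they do not predict behavior in the small dimensions tested in [3].

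## References

[1] J. A. D. Binnie, P. Dłotko, J. Harvey, J. Malinowski and K. M. Yim. A survey of dimension estimation methods. arXiv:2507.13887, 2025.

[2] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 3 (2019).

[3] S.-W. Cheng and M.-K. Chiu. Dimension detection via slivers. *Proc. 20th ACM-SIAM Sympos. Discrete Alg.*, 2009.

[4] S.-W. Cheng, Y. Wang and Z. Wu. Provable dimension detection using principal component analysis. *Proc. 21st Sympos. Comput. Geom.*, 2005.

[5] T. K. Dey, J. Giesen, S. Goswami and W. Zhao. Shape dimension and approximation from samples. *Discr. Comput. Geom.*, 29 (2003).

[6] M. Díaz, A. J. Quiroz and M. Velasco. Local angles and dimension estimation from data on manifolds. arXiv:1805.01577, 2018.

[7] E. Facco, M. d'Errico, A. Rodriguez and A. Laio. Estimating the intrinsic dimension of datasets by a minimal neighborhood information. *Scientific Reports*, 7 (2017).

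[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93 (1959).

[9] J. Giesen and U. Wagner. Shape dimension and intrinsic metric from samples of manifolds. *Discr. Comput. Geom.*, 32 (2004).

[10] L. Grillet and J. Souto. Effective estimation of the dimension of a manifold from random samples. arXiv:2209.01839, 2022.

[11] K. Johnsson, C. Soneson and M. Fontes. Low bias local intrinsic dimension estimation from expected simplex skewness. *IEEE Trans. Pattern Anal. Mach. Intell.*, 37 (2015).

[12] J. Kim, A. Rinaldo and L. Wasserman. Minimax rates for estimating the dimension of a manifold. arXiv:1605.01011, 2016.

[13] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45 (2017).

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] E. Levina and P. J. Bickel. Maximum likelihood estimation of intrinsic dimension. *Advances in Neural Information Processing Systems 17*, 2005.

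[16] Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. *Proc. 25th ACM-SIAM Sympos. Discrete Alg.*, 2014.

[17] U. Lim, H. Oberhauser and V. Nanda. Tangent space and dimension estimation with the Wasserstein distance. arXiv:2110.06357, 2021.

[18] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 15 (2010).

[19] P. Petersen. *Riemannian Geometry*, 3rd edition. Springer, 2016.

[20] M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.*, 11 (2010).

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] Q. Ye, Z. Liu and D.-L. Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000, 2025.
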